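# A Short Proof of the Conjugate Gradient Recurrence for Inexact Line Searches on Quadratics

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The conjugate gradient method [2] needs little storage because of a cancellation. On a strictly convex quadratic, with exact line searches, making each negative gradient conjugate to all earlier directions involves only the most recent one. With inexact searches the other Gram–Schmidt coefficients need not vanish.

Nazareth and Nocedal [1] found what survives. If the first direction is the negative gradient and the steps are nonzero, each row of the coefficient matrix is constant to the right of the superdiagonal. This is their main result, Lemma 3. It yields a method that stores a fixed number of vectors and, after a final correction, minimizes a strictly convex quadratic in $n$ variables in at most $n$ steps. Other methods with quadratic termination and no exact searches are due to Dixon [3], Nazareth [4] and, recently, Ansari-Önnestam and Forsgren [5].

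The proof in [1] first inverts the Gram matrix of the directions to show that a certain Hessenberg matrix is tridiagonal. A second computation treats the Gram matrix of the gradient differences, and a third treats the coefficients. A remark there sketches another route, through orthogonality of the gradient differences and an induction. Termination rests on two further lemmas, one proved in an appendix and one quoted from [4].

This note obtains all of Lemma 3 from one identity and its transpose. The same identity gives the value of the constant in each row. Termination is then checked by computing one gradient. No earlier result is used, and the arithmetic is assumed exact throughout.

The ingredients are old. The matrix relations are those of [1], which takes its formulation from [6]. The principle that a symmetric Hessenberg matrix is tridiagonal underlies the Lanczos process [7] and is also used in [1]. The transpose of identity (5.1) below appears in [1] as a consequence of the inversion argument. The simplification is to derive it directly and deduce everything else from it. I have not seen the full text of the same authors' later paper [8], so the comparison in Section 5 is with the two arguments in [1].

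Sections 2–4 fix the setting, Section 5 proves the main result, and Section 6 treats the algorithm.

## 2. Notation

(a) $\psi(x)=a+b^Tx+\frac12x^TAx$, where $A$ is $n\times n$, symmetric and positive definite. Its minimizer is $x_{\min}$.

(b) The iterates are $x_{j+1}=x_j+\lambda_jd_j$. The step lengths $\lambda_j$ are arbitrary nonzero real numbers.

(c) $g_j=\nabla\psi(x_j)$, with $g_1\ne0$, and $y_j=g_{j+1}-g_j=\lambda_jAd_j$.

(d) $\sigma_j=y_j^Td_j=\lambda_jd_j^TAd_j$, which is nonzero whenever $d_j\neq0$.

(e) Vectors $u$ and $v$ are *conjugate* if $u^TAv=0$.

## 3. Preliminaries

The Gram–Schmidt process sets $d_1=-g_1$ and

$$d_j=-g_j-\sum_{i<j}r_{ij}d_i, \tag{3.1}$$

where the $r_{ij}$ are the unique numbers that make $d_j$ conjugate to $d_1,\dots,d_{j-1}$. Nonzero conjugate vectors are linearly independent, so there is a first $t\le n$ with $d_{t+1}=0$. The process stops there. Equivalently, $g_{t+1}$ is the first gradient that depends linearly on its predecessors.

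Put $r_{jj}=1$, and $r_{ij}=0$ for $i>j$. Then (3.1) and conjugacy read

$$-g_j=\sum_{i=1}^t r_{ij}d_i\quad(j\le t+1),\qquad\quad y_i^Td_k=0\quad(i\ne k,\ \ i,k\le t). \tag{3.2}$$

## 4. Basic Relations

Let $G$, $D$ and $Y$ have columns $g_j$, $d_j$ and $y_j$ for $j\le t$. Let $R=(r_{ij})_{i,j\le t}$ and $\lambda=\operatorname{diag}(\lambda_j)$, and write $g_{t+1}=G\mu$. Then

$$-G=DR,\qquad Y=AD\lambda=GH,\qquad D^TAD=\alpha. \tag{4.1}$$

Here $R$ is unit upper triangular, and $\lambda$ and $\alpha$ are nonsingular diagonal matrices with $\lambda\alpha=\operatorname{diag}(\sigma_j)$. In terms of the coordinate vectors $u_j$ of $\mathbb R^t$, column $j$ of $H$ is $u_{j+1}-u_j$ for $j<t$, and column $t$ is $\mu-u_t$.

Since $-g_{t+1}=DR\mu$, the coefficients of the last gradient are $r_{i,t+1}=(R\mu)_i$. Multiplication by $H$ therefore takes differences of adjacent columns:

$$(RH)_{ij}=r_{i,j+1}-r_{ij}\qquad(i,j\le t). \tag{4.2}$$

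## 5. Implications

**Theorem 1.** *Let matrices of the forms just described satisfy (4.1), with $\lambda\alpha=\operatorname{diag}(\sigma_j)$ and $r_{i,t+1}=(R\mu)_i$. Then*

(i) *$RH$ and $Y^TY$ are tridiagonal;*

(ii) *$r_{ij}=r_{ik}$ for $i+1<j<k\le t+1$;*

(iii) *$r_{i,i+2}=r_{i,i+1}+\sigma_{i+1}/\sigma_i$ for $i<t$.*

**Proof.** Substituting one expression for $Y$ in each factor gives

$$Y^TY=(AD\lambda)^T(-DRH)=-\lambda\alpha\,RH. \tag{5.1}$$

The left side is symmetric, so by (4.2)

$$\sigma_i\,(r_{ij}-r_{i,j+1})\;=\;y_i^Ty_j\;=\;\sigma_j\,(r_{ji}-r_{j,i+1})\qquad(i,j\le t). \tag{5.2}$$

If $j>i+1$, both entries of $R$ on the right lie below the diagonal. All three members then vanish, which is (i) and (ii). If $j=i+1$, the right member is $-\sigma_{i+1}$, which is (iii). $\square$

Parts (i) and (ii) are Lemma 3 of [1], with column $t+1$ included. The bound on $k$ is printed there as $n$, but $R$ has order $t$. Part (iii) is not stated in [1]. It is the counterpart of the familiar equality of the two off-diagonals in the Lanczos process.

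**N.B.** Compared with the written proof in [1], this one does without $D^TD$, its invertibility and the separate treatment of $Y^TY$.

The route sketched in [1] can be completed as follows. Show that $y_i\in\operatorname{span}(d_1,\dots,d_{i+1})$, and use conjugacy to deduce $y_i^Ty_j=0$ for $j>i+1$. Then derive the formula for $r_{ij}$, apply it along each row to obtain (ii), and return to $RH$. That argument is already short, so the saving over it is smaller. It evaluates $y_i^Ty_j$ by two different arguments, one with subspaces and one with coefficients. In (5.2) one evaluation suffices, since the other is its transpose.

## 6. Algorithms

The method of [1, (6.3)] starts from $d_1=-g_1$ and $c_1=e_0=0$. For $j=1,2,\dots$, as long as $d_j\ne0$, it takes a step $x_{j+1}=x_j+\lambda_jd_j$ and sets

$$
\begin{aligned}
c_j&=c_{j-1}+\gamma_{j-1}d_{j-1}\quad(j>1), &\qquad \gamma_{j-1}&=y_{j-1}^Tg_{j+1}/\sigma_{j-1},\\
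d_{j+1}&=-g_{j+1}+\beta_jd_j+c_j, & \beta_j&=y_j^Tg_{j+1}/\sigma_j,\\
e_j&=e_{j-1}+\varepsilon_jd_j, & \varepsilon_j&=-\lambda_j\,d_j^Tg_{j+1}/\sigma_j.
\end{aligned}
\tag{6.1}
$$

The correction $e_j$ is credited in [1] to [4].

**Theorem 2.** *For the strictly convex quadratic $\psi$, any $x_1\neq x_{\min}$ and any nonzero step lengths, (6.1) generates the conjugate directions (3.1). It stops after $t\le n$ steps, and*

$$x_{\min}=x_{t+1}+e_t.$$

**Proof.** Run the process (3.1) with the given step lengths. Taking the inner product of the expansion in (3.2) with $y_i$ gives $y_i^Tg_j=-\sigma_ir_{ij}$. Hence $\beta_j=-r_{j,j+1}$ and $\gamma_i=-r_{i,i+2}$. By Theorem 1(ii), equation (3.1) becomes

$$d_{j+1}=-g_{j+1}+\beta_jd_j+\sum_{i<j}\gamma_id_i\qquad(j\le t).$$

This is the recurrence (6.1), so the two processes coincide.

The gradient at $x_{t+1}+e_t$ is

$$w=g_{t+1}+Ae_t=g_{t+1}+\sum_{i=1}^t(\varepsilon_i/\lambda_i)\,y_i.$$

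It is a combination of $g_1,\dots,g_{t+1}$, so it lies in the span of $d_1,\dots,d_t$. For each $k\le t$ we have $g_{t+1}=g_{k+1}+\sum_{i=k+1}^{t}y_i$, and (3.2) gives

$$d_k^Tw=d_k^Tg_{k+1}+\varepsilon_k\sigma_k/\lambda_k=0.$$

Thus $w$ is orthogonal to a subspace that contains it, and $w=0$. $\square$

Finally, Theorem 1(iii) says that

$$\gamma_{j-1}=\beta_{j-1}-\sigma_j/\sigma_{j-1}\qquad(1<j\le t).$$

On a quadratic, (6.1) can therefore be run without storing $y_{j-1}$ and with one inner product fewer in each step after the first. For other functions the two expressions for $\gamma_{j-1}$ may differ, and no claim is made about that case.

## References

[1] Nazareth, L. and J. Nocedal (1978), "Properties of Conjugate Gradient Methods with Inexact Linear Searches," Technical Report SOL 78-1, Department of Operations Research, Stanford University.

[2] Hestenes, M.R. and E. Stiefel (1952), "Methods of Conjugate Gradients for Solving Linear Systems," *J. Res. Nat. Bur. Standards*, 49, pp. 409–436.

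[3] Dixon, L.C.W. (1975), "Conjugate Gradient Algorithms: Quadratic Termination without Linear Searches," *J. Inst. Math. Appl.*, 15, pp. 9–18.

[4] Nazareth, L. (1977), "A Conjugate Direction Algorithm without Line Searches," *J. Optim. Theory Appl.*, 23, pp. 373–387.

[5] Ansari-Önnestam, A. and A. Forsgren (2024), "Finite Newton-Step Generation via Subspace Quasi-Newton Methods for Quadratic Problems," arXiv:2407.03072.

[6] Nazareth, L. (1977), "Unified Approach to Unconstrained Minimization via Basic Matrix Factorizations," *Linear Algebra Appl.*, 17, pp. 197–232.

[7] Lanczos, C. (1950), "An Iteration Method for the Solution of the Eigenvalue Problem of Linear Differential and Integral Operators," *J. Res. Nat. Bur. Standards*, 45, pp. 255–282.

[8] Nazareth, L. and J. Nocedal (1982), "Conjugate Direction Methods with Variable Storage," *Math. Programming*, 23, pp. 326–340.
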